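# A Short Proof of Exact Inference for High-order Semi-Markov Conditional Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Features on long label patterns are useful for labeling and segmenting sequences. Cuong et al. (2014) showed that semi-Markov conditional random fields with such features admit exact inference in time polynomial in the input length and in the number and length of the patterns. Existing arguments either maintain two families of longest-suffix states or translate the model into a weighted automaton. In this paper, we give a shorter proof that deletes the oldest labels of a history one at a time. The backward recurrence follows directly, and a single regrouping of a sum gives the forward recurrence, the marginals, and decoding. The proof is self-contained and recovers all the original recurrences and time bounds.

**Keywords:** conditional random field, semi-Markov model, high-order feature, label pattern sparsity, exact inference

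## 1. Introduction

Tasks such as finding names in a sentence or fields in a bibliography entry require dividing a sequence into labeled pieces. Conditional random fields (CRFs) (Lafferty et al., 2001) and their semi-Markov extension, semi-CRFs (Sarawagi and Cohen, 2004), are standard models for these tasks. If there are $n$ labels and a feature may inspect $k+1$ consecutive ones, the obvious dynamic program has $n^k$ states. Ye et al. (2009) for CRFs, and Cuong et al. (2014) for semi-CRFs, showed that it suffices to remember prefixes of the patterns that the features use.

In this paper, we reprove the semi-Markov result, which contains the other as a special case. The simplest earlier argument that we know is the automaton argument, used for CRFs by Vieira et al. (2016). Table 1 lists the steps that each approach needs.

| Proof | Facts about words | Remaining steps |
|---|---|---|
| Cuong et al. (2014) | Two lemmas with seven parts, on two state sets | Forward induction; backward induction; factorization for marginals |
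| Automaton argument | Transitions track the longest suffix; transitions detect the right patterns | Weight-preserving bijection with lattice paths; forward algorithm on the lattice; backward or differentiation pass |
| This paper | Deleting the first label loses only one suffix | Split off the first segment; regroup one sum |

Table 1: Ingredients of the three proofs when written out in full.

Our starting point is that a history which is not a proper prefix of a pattern can never be extended to a pattern. Its first label therefore belongs to no future match and can be deleted. Deletion on the left commutes with appending on the right, so this one step treats all continuations of the history together.

Section 2 states the result and counts operations. Appendix A contains the whole correctness proof.

## 2. Inference with High-order Dependencies

The model and the recurrences in this section are those of Cuong et al. (2014). Their main result is not stated as a numbered theorem, so we collect its claims in Theorem 1.

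### 2.1 High-order Semi-CRFs

Let $\mathcal Y$ be a set of $n$ labels. A *word* is a finite sequence of labels, $\epsilon$ is the empty word, and $z\le^s w$ means that $z$ is a suffix of $w$. Fix an input $\mathbf x$ of length $T\ge1$ and a maximum segment length $L$ with $1\le L\le T$.

A *segment* is a triple $(u,v,y)$ with $y\in\mathcal Y$, $1\le u\le v\le T$, and $v-u<L$. Every pair $(u,v)$ below, including those in sums and maxima, obeys these restrictions. Let $\mathrm{Seg}(a,b)$ be the set of sequences of consecutive segments that cover positions $a,\dots,b$. The set $\mathrm{Seg}(a,a-1)$ contains only the empty sequence. We write $\ell(\mathbf s)$ for the word of segment labels of $\mathbf s$.

There are $m\ge 1$ features. Feature $i$ has a weight $\lambda_i$, a real function $g_i$, and a nonempty word $z^i$ called its *pattern*. It contributes $\lambda_i g_i(\mathbf x,u,v)$ at a segment $(u,v,y)$ if the labels up to and including that segment end with $z^i$. For any word $w$, put

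$$\Psi(u,v,w)=\exp\Big(\sum_{i:\,z^i\le^s w}\lambda_i g_i(\mathbf x,u,v)\Big).$$

The weight of $\mathbf s=((u_1,v_1,y_1),\dots,(u_k,v_k,y_k))$ after a history $w$ is

$$\omega(\mathbf s\mid w)=\prod_{t=1}^k\Psi(u_t,v_t,wy_1\cdots y_t). \tag{1}$$

Write $\omega(\mathbf s)=\omega(\mathbf s\mid\epsilon)$. The semi-CRF is the distribution $P(\mathbf s\mid\mathbf x)=\omega(\mathbf s)/Z_{\mathbf x}$ on $\mathrm{Seg}(1,T)$, where the *partition function* $Z_{\mathbf x}$ is the total weight. Cutting the product (1) in two gives

$$\omega(\mathbf s\cdot\mathbf s'\mid w)=\omega(\mathbf s\mid w)\,\omega(\mathbf s'\mid w\,\ell(\mathbf s)). \tag{2}$$

### 2.2 Notations

Let $\mathcal Z$ be the set of distinct patterns. Let $\mathcal P$ consist of $\epsilon$, the single labels, and the proper prefixes of the patterns. By construction,

$$\text{every proper prefix of a word in }\mathcal P\cup\mathcal Z\text{ belongs to }\mathcal P. \tag{3}$$

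Given a word $w$, keep deleting its first label until the result lies in $\mathcal P$, and call the result $\tau(w)$. Thus $\tau(w)$ is the longest suffix of $w$ in $\mathcal P$.

The original backward algorithm uses a second set $\mathcal S=\mathcal P\mathcal Y$, of size $n|\mathcal P|$. By the definition of $\mathcal S$, the longest suffix of $wy$ in $\mathcal S$ is $\tau(w)y$.

Throughout, $p$ and $q$ range over $\mathcal P$ and $y$ ranges over $\mathcal Y$. The bracket $[A]$ is 1 if $A$ holds and 0 otherwise.

### 2.3 Training

Maximum likelihood training needs $\log Z_{\mathbf x}$ and its derivatives with respect to the $\lambda_i$, which are the expected feature sums.

#### 2.3.1 Partition Function

Define the forward variables

$$\alpha(j,p)=\sum_{\mathbf s\in\mathrm{Seg}(1,j):\ \tau(\ell(\mathbf s))=p}\omega(\mathbf s).$$

By definition, $\alpha(0,p)=[p=\epsilon]$ and $Z_{\mathbf x}=\sum_p\alpha(T,p)$. For $v\ge1$, the forward recurrence is

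$$\alpha(v,q)=\sum_u\ \sum_{(p,y):\,\tau(py)=q}\alpha(u-1,p)\,\Psi(u,v,py). \tag{4}$$

#### 2.3.2 Expected Feature Sum

We define the backward variables for *every* word $w$:

$$\beta(j,w)=\sum_{\mathbf s\in\mathrm{Seg}(j,T)}\omega(\mathbf s\mid w).$$

In particular, $\beta(T+1,w)=1$. For $u\le T$, the backward recurrence is

$$\beta(u,w)=\sum_{v,y}\Psi(u,v,wy)\,\beta(v+1,\tau(w)y). \tag{5}$$

Restricted to $w\in\mathcal S$, these are the original variables and the original recurrence. We will also see that $\beta(j,w)=\beta(j,\tau(w))$, so only the entries indexed by $\mathcal P$ have to be computed.

For $z\in\mathcal Z$, let $P(u,v,z\mid\mathbf x)$ be the probability that some segment has boundaries $(u,v)$ and that the labels up to and including it end with $z$. The marginal formula is

$$P(u,v,z\mid\mathbf x)=\frac1{Z_{\mathbf x}}\sum_{(p,y):\,z\le^s py}\alpha(u-1,p)\,\Psi(u,v,py)\,\beta(v+1,py). \tag{6}$$

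By linearity of expectation, the expected sum of feature $i$ is $\sum_{u,v}P(u,v,z^i\mid\mathbf x)\,g_i(\mathbf x,u,v)$.

### 2.4 Decoding

Define $\delta(j,p)$ like $\alpha(j,p)$, with a maximum in place of the sum and with $\max\emptyset=0$. Then $\delta(0,p)=[p=\epsilon]$, and the largest weight of a segmentation is $\max_p\delta(T,p)$. For $v\ge1$, the decoding recurrence is

$$\delta(v,q)=\max_{(u,p,y):\,\tau(py)=q}\delta(u-1,p)\,\Psi(u,v,py). \tag{7}$$

### 2.5 Time Complexity

As in the original analysis, arithmetic operations, exponentials, and evaluations of $g_i$ have unit cost, and suffix relations are available by lookup. The values $\tau(py)$ and $[z\le^s py]$ depend on neither the input nor the weights. They can be tabulated once with $n|\mathcal P|(|\mathcal P|+|\mathcal Z|)$ direct suffix tests.

**Theorem 1** *For every high-order semi-CRF and every input, Equations (4)–(7) hold. They yield the partition function, all marginals, and a most likely segmentation within the times in the middle column of Table 2.*

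| Computation | Bound proved here | Cuong et al. (2014) |
|---|---|---|
| Factors $\Psi$ | $O(TL(m+n)\lvert\mathcal P\rvert)$ | $O(T^2mn^2\lvert\mathcal P\rvert)$ |
| Forward variables and $Z_{\mathbf x}$ | $O(TLn\lvert\mathcal P\rvert)$ | $O(T^2n\lvert\mathcal P\rvert)$ |
| Backward variables | $O(TLn\lvert\mathcal P\rvert)$ | $O(T^2n^2\lvert\mathcal P\rvert)$ |
| All marginals | $O(TL\lvert\mathcal Z\rvert\lvert\mathcal P\rvert)$ | $O(T^2\lvert\mathcal Z\rvert\lvert\mathcal P\rvert)$ |
| Decoding | $O(TLn\lvert\mathcal P\rvert)$ | $O(T^2n\lvert\mathcal P\rvert)$ |

Table 2: Time for each stage, given the preceding stages.

The equations are proved in Appendix A. To obtain the times, we count the work for each of the at most $TL$ pairs $(u,v)$.

Only the $n|\mathcal P|$ factors $\Psi(u,v,py)$ are needed. The condition $z\le^s py$ forces $y$ to be the last label of $z$. Hence each feature contributes to at most $|\mathcal P|$ factors, and each sum (6) has at most $|\mathcal P|$ terms. This gives the first and fourth rows.

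Evaluate (4) and (7) by increasing $v$. Evaluate (5) for $w\in\mathcal P$ by decreasing $u$, reading $\beta(v+1,py)$ from the entry $\beta(v+1,\tau(py))$. In each pass, a tuple $(u,v,p,y)$ supplies exactly one term. This gives the other three rows.

## 3. Discussions

Two choices keep the proof short. First, we analyze a single deletion instead of the jump to the longest suffix. The usual proof of $\tau(wy)=\tau(\tau(w)y)$ takes a competing suffix, strips its last label, and appeals to maximality. A single deletion loses only the word itself, so there are no competitors to examine.

Second, weights and backward variables are defined on all histories. Equation (2) is then true by definition, and there is no second model whose agreement with the first must be checked. The automaton argument builds a lattice on the pairs $(j,p)$, shows by induction along a path that states and weights agree with those of a segmentation, and then derives inference on the lattice. We need neither the lattice nor that induction.

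The gain is in the proof. The forward computation still follows the transitions $(p,y)\mapsto\tau(py)$ of the familiar automaton, and we do not claim a new algorithm.

## 4. Related Work

The sets $\mathcal P$ and $\mathcal S$, the conditional backward variables, and Equations (4)–(7) come from Cuong et al. (2014), building on Ye et al. (2009). Our lemma has the content of their Lemmas 1(b), 1(c), and 2(b), with a different proof. The three-part split that we use for marginals appears in their Appendix A.5. Grouping partial solutions by state is the usual forward-backward reasoning (Rabiner, 1989).

Longest-suffix states go back to string matching (Aho and Corasick, 1975; Knuth et al., 1977). Dropping old symbols that cannot take part in a later match is also used to shorten language model states (Li and Khudanpur, 2008; Heafield, 2011). We borrow that idea. Our contribution is to make one such deletion the only combinatorial step in the proof of Theorem 1.

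The closest simplification is by Vieira et al. (2016). For $L=1$, they view the model as a weighted automaton on one set of histories and differentiate the forward pass, a method explained by Eisner (2016). The factor $n$ saved by dispensing with $\mathcal S$ should be credited to them. Lavergne and Yvon (2017) also work with a finite-state representation. Correspondences between label sequences and automaton paths are used by Papay et al. (2024) for regular patterns and by Pachet (2026) for constrained variable-order generation.

Another line of work reduces the dependence on $n$ further. Takhanov and Kolmogorov (2013) do so for $L=1$, and Svete et al. (2022) for acyclic automata with failure arcs. Their algorithms need subtraction or additional data structures. Those bounds are not part of the result of Cuong et al. (2014), and we do not reprove them.

## 5. Conclusion

Exact inference in high-order semi-CRFs follows from one deletion rule and the distributive law. The argument gives the original forward, backward, marginal, and decoding formulas with their time bounds, for arbitrary patterns, weights, and segment lengths.

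## Appendix A. Correctness of the Recurrences

We prove one lemma and then derive Equations (4)–(7) from it.

**Lemma 2** *For every word $w$ and every nonempty word $r$, the words $wr$ and $\tau(w)r$ have the same suffixes in $\mathcal P\cup\mathcal Z$.*

### A.1 Proof of Lemma 2

If $w\in\mathcal P$, the two words are equal. Otherwise $wr\notin\mathcal P\cup\mathcal Z$ by (3), because $w$ is a proper prefix of $wr$. Deleting the first label of $w$ loses exactly one suffix of $wr$, namely $wr$ itself, so the suffixes in $\mathcal P\cup\mathcal Z$ are unchanged. Repeat until $w$ has become $\tau(w)$. ∎

The functions $\tau(\cdot)$, $\Psi(u,v,\cdot)$, and $[z\le^s\cdot\,]$ for $z\in\mathcal Z$ depend on a word only through its suffixes in $\mathcal P\cup\mathcal Z$. Each therefore takes the same value at $wr$ and at $\tau(w)r$. We use the lemma in this form.

### A.2 Correctness of the Backward Recurrence

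By (1), every factor of $\omega(\mathbf s\mid w)$ or of $\omega(\mathbf s\mid wy)$ has the form $\Psi(u,v,wr)$ with $r$ nonempty. Replacing $w$ by $\tau(w)$ changes no factor, so

$$\beta(j,w)=\beta(j,\tau(w)),\qquad \beta(j,wy)=\beta(j,\tau(w)y). \tag{8}$$

Splitting off the first segment with (2) gives

$$\beta(u,w)=\sum_{v,y}\Psi(u,v,wy)\,\beta(v+1,wy).$$

The second equality in (8) turns this into (5).

### A.3 Correctness of the Forward Recurrence and the Marginals

Fix $(u,v)$. Let $F$ be a nonnegative function on words such that $F(wy)=F(\tau(w)y)$ for all $w$ and $y$. Then

$$\sum_{\mathbf s\in\mathrm{Seg}(1,u-1)}\ \sum_y\omega\big(\mathbf s\cdot(u,v,y)\big)\,F\big(\ell(\mathbf s)y\big)=\sum_{p,y}\alpha(u-1,p)\,\Psi(u,v,py)\,F(py). \tag{9}$$

Indeed, by (2) and Lemma 2, a term on the left with $\tau(\ell(\mathbf s))=p$ equals $\omega(\mathbf s)\Psi(u,v,py)F(py)$. Collecting the terms with the same $(p,y)$ gives the right side.

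*Forward recurrence.* Take $F(w)=[\tau(w)=q]$, which is allowed by Lemma 2, and sum (9) over $u$. Each element of $\mathrm{Seg}(1,v)$ has a unique form $\mathbf s\cdot(u,v,y)$, so the left side becomes $\alpha(v,q)$. This is (4).

*Marginals.* Take $F(w)=[z\le^s w]\,\beta(v+1,w)$, which is allowed by Lemma 2 and (8). The segmentations counted by $P(u,v,z\mid\mathbf x)$ are exactly those of the form $\mathbf s\cdot(u,v,y)\cdot\mathbf s'$ with $z\le^s\ell(\mathbf s)y$, and this form is unique. By (2), summing their weights over $\mathbf s'\in\mathrm{Seg}(v+1,T)$ gives $\omega(\mathbf s\cdot(u,v,y))\,\beta(v+1,\ell(\mathbf s)y)$. Hence the left side of (9) is $Z_{\mathbf x}P(u,v,z\mid\mathbf x)$. This is (6).

### A.4 Correctness of Decoding

A nonnegative factor can be taken out of a maximum just as it can be taken out of a sum. Thus (9) also holds with maxima in place of sums and $\delta$ in place of $\alpha$. Taking $F(w)=[\tau(w)=q]$ and maximizing over $u$ gives (7).

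Suppose that $\delta(v,q)>0$ and that $(u,p,y)$ attains the maximum in (7). Then $\delta(u-1,p)>0$, so some segmentation $\mathbf s$ attains $\delta(u-1,p)$. By (2) and Lemma 2, $\mathbf s\cdot(u,v,y)$ has weight $\delta(v,q)$ and satisfies $\tau(\ell(\mathbf s)y)=q$. All weights are positive, so $\max_q\delta(T,q)>0$. Following stored maximizers back from this entry therefore gives a most likely segmentation in at most $T$ steps. Together with the count in Section 2.5, this proves Theorem 1. ∎

## Appendix B. An Example for the Recurrences

Let $\mathcal Y=\{a,b\}$, $T=4$, and $L=2$. Take one feature, with pattern $aba$, $g_1=1$, and $e^{\lambda_1}=c$. Then $\mathcal P=\{\epsilon,a,b,ab\}$. The deletions $aba\to ba\to a$ and $abb\to bb\to b$ give

$$\beta(u,ab)=\sum_v\big(c\,\beta(v+1,a)+\beta(v+1,b)\big).$$

The other columns of Table 3 are obtained in the same way.

| $j$ | $\epsilon$ or $b$ | $a$ | $ab$ |
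|---|---|---|---|
| 5 | $1$ | $1$ | $1$ |
| 4 | $2$ | $2$ | $c+1$ |
| 3 | $6$ | $c+5$ | $3c+3$ |
| 2 | $c+15$ | $5c+11$ | $c^2+7c+8$ |

Table 3: The backward variables $\beta(j,p)$.

Therefore

$$Z_{\mathbf x}=\beta(1,\epsilon)=\beta(2,a)+\beta(2,b)+\beta(3,a)+\beta(3,b)=7c+37.$$

This agrees with a direct count: of the 44 segmentations, seven contain $aba$ once and the rest avoid it.

Equation (4) gives $\alpha(2,ab)=1$ and $\alpha(3,ab)=4$. By (6), the marginals of $aba$ at $(3,3)$, $(3,4)$, and $(4,4)$ are $2c/Z_{\mathbf x}$, $c/Z_{\mathbf x}$, and $4c/Z_{\mathbf x}$. Their sum is $7c/Z_{\mathbf x}=\partial\log Z_{\mathbf x}/\partial\lambda_1$.
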